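\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\lea}{\stackrel{{}_+}{<}}
\newcommand{\gea}{\stackrel{{}_+}{>}}
\newcommand{\eqa}{\stackrel{{}_+}{=}}
\newcommand{\lem}{\stackrel{{}_*}{<}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Explicit Minimal Sufficient Statistics\\ with Constant Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A finite set is an algorithmic sufficient statistic for one of its members
if describing the set, and then the member's index in it, is optimal up to
an additive constant. G\'acs, Tromp, and Vit\'anyi constructed an explicit
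statistic that is sufficient and minimal up to logarithmic terms, and asked
for a construction without these terms. The later universal family of
Vereshchagin and Vit\'anyi also has logarithmic precision. We give a
construction with constant precision. It works for every string, and its
minimality holds among all finite sets. More generally, we define a family of
blocks in the enumeration of strings of bounded complexity such that every
model of every string is matched by a block in complexity, cardinality, and
randomness deficiency simultaneously, up to additive constants. This yields a
formula with constant precision that connects the best-fit function to the
Kolmogorov structure function. We prove that the earlier constructions cannot
reach this precision: at complexity $k$, the worst-case loss of the segments
of the lists they use is $\log k-\log\log k\pm O(1)$. The construction extends
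to rational probability distributions with finite support.
\end{abstract}

\begin{IEEEkeywords}
Algorithmic statistics; Kolmogorov complexity; minimal sufficient statistic,
explicit; randomness deficiency; structure function; two-part codes.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{A}{statistician} who summarizes a data sample wants to keep all
of its regularity and as little else as possible. A summary that meets the
first demand is sufficient, and one that meets both is minimal sufficient.
Kolmogorov complexity gives these words a meaning for a single sample, with no
assumption about its source. The definition, however, is a minimization over
all models, and does not show what the best model looks like. Our subject is a
concrete description of that model, as precise as the definition itself.

{\bf Algorithmic Sufficient Statistic:}
The data is a binary string $x$, and a model is a finite set $S\ni x$. Sets
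are represented {\em explicitly}: the prefix complexity $K(S)$ is the length
of a shortest program $S^*$ that prints the list of elements of $S$ and halts.
The model provides a two-part code for $x$ of length
\[
 \Lambda(S)=K(S)+\log|S|,
\]
which is never less than $K(x)-O(1)$. We call $S$ {\em $\gamma$-sufficient}
for $x$ if $\Lambda(S)\le K(x)+\gamma$. A sufficient statistic is a
$\gamma$-sufficient set for a constant $\gamma$, and a minimal one has least
complexity. The fit of a model, sufficient or not, is measured by the
{\em randomness deficiency}
\[
 \delta^*_S(x)=\log|S|-K(x\mid S^*).
\]
The string $x$ is typical for $S$ when this quantity is bounded by a constant.
These are the notions of \cite{GTV}, which go back to Kolmogorov; see
\cite{Shen,VS} for their history.

{\bf Background and Related Work:}
Let $S^l=\{y:K(y)\le l\}$ and $k=K(x)$. G\'acs, Tromp, and Vit\'anyi
\cite[Section III-E]{GTV} enumerate $S^k$ and let $m_x$ be the longest common
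prefix of the index of $x$ and the number $|S^k|$. The strings whose indices
begin with $m_x0$ form a set $S^k_{m_x}$. They prove that this set is
sufficient, and minimal among subsets of $S^k$, up to an error $K(l(m_x))$,
where $l(m_x)$ is the length of $m_x$. The error is small for most strings,
and $O(\log k)$ in general. In \cite[Section VII]{GTV} they single out, as
their principal open problem, the construction of an explicit minimal
sufficient statistic without this error.

Vereshchagin and Vit\'anyi \cite{VV} removed the restriction to subsets of
$S^k$ and treated all complexity levels. They showed that every model $S$ of
$x$ is matched, in complexity and two-part length, by a set of the same form
taken from some list $S^l$, and that this set is simple given $S$. Such sets
are now called {\em standard descriptions} \cite[Section 4.5]{VS}. They also
answered a second question of \cite{GTV}, by showing that the least deficiency
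at a given model complexity equals the least excess of the two-part length
over $K(x)$. These results hold up to logarithmic terms. At that precision a
sufficient statistic cannot be told from a near-sufficient one.

We know of two related constructions with constant precision. Bauwens
\cite{Bauwens} constructs minimal {\em weak} sufficient statistics. In this
modified notion the model is charged its plain complexity, and that number is
also placed in the condition of $K(x)$. He shows as well that minimal
sufficient statistics in the original sense can carry much information that is
not halting information. Vovk \cite[proof of Theorem 2]{Vovk} cuts $S^k$ into
equal blocks whose size is a computable function of $k$. This gives constant
deficiency for every string of complexity $k$ outside the remainder, with no
claim of minimality.

{\bf Outline of this Work:}
We keep the enumeration of $S^l$, but read its entries as pairs
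$\langle y,a\rangle$ consisting of a string and a {\em tag}. The strings with
tag $a$ are cut, in order of appearance, into blocks of size $2^{l-a}$. Let
$B_a(x)$ be the smallest complete block with tag $a$ that contains $x$.
In Section~\ref{s.sets} we prove that there is a constant $c_0$ such that, for
every $x$ and every finite $S\ni x$, the block $T=B_{K(S)+c_0}(x)$ satisfies
\[
 K(T)\le K(S)+O(1),\qquad |T|\le|S|,\qquad
 \delta^*_T(x)\le\delta^*_S(x)+O(1)
\]
(Theorem~\ref{t.main}). An explicit minimal sufficient statistic is then
obtained by taking the first $a$ at which $a+\log|B_a(x)|$ comes within a
constant of $K(x)$ (Theorem~\ref{t.mss}). For an arbitrary reference machine
the sufficiency threshold moves by an absolute constant. For a suitable
optimal machine there is no error at all (Corollary~\ref{c.exact}).

Section~\ref{s.structure} derives a formula with constant precision for the
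least randomness deficiency. Section~\ref{s.runs} shows that the tags are
needed. Segments of the untagged lists, including all the standard
descriptions at the relevant levels, lose $\log k-\log\log k\pm O(1)$ bits in
the worst case. If they are required to be sufficient, they can be
$\Omega(k)$ bits too complex. Section~\ref{s.prob} treats probability
distributions.

Several ingredients are borrowed. Cutting an enumeration into blocks comes
from \cite{GTV,VV}. The method of forcing new entries into a list behind a
given set is used, with logarithmic precision, in \cite[Section 4]{VS}.
A weighted sum over all simple sets containing $x$ occurs in the proof of
\cite[Theorem IV.2]{GTV}, and the principle that many models of $x$ yield a
better one is from \cite{VV}. Our tag is a relative of Bauwens's conditioning
on the model complexity. We make this number part of the described object
instead, which leaves the definition of sufficiency unchanged.

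\begin{notation}
As in \cite{GTV}, the signs $\lea$, $\gea$, $\eqa$ denote relations that hold
up to an additive constant, and $\lem$ an inequality up to a constant factor.
Unless stated otherwise, constants depend only on the reference machine, the
encodings, and the enumeration algorithm fixed below. Logarithms are binary.
The letters $a,b,d,l$ denote nonnegative integers.
\end{notation}

\section{Kolmogorov Complexity}

Fix an optimal prefix machine $U$. Finite objects are identified with their
codes, $K(y,z)$ means $K(\langle y,z\rangle)$, and $z^*$ is the first shortest
program for $z$. We use the following standard facts; see \cite{LV}.
\begin{itemize}
\item {\em Coding Theorem.} If $f(z\mid v)\ge0$ is lower semicomputable and
$\sum_z f(z\mid v)\le C$ for a constant $C$, then
$K(z\mid v)\lea-\log f(z\mid v)$. It suffices that the bound on the sum hold
for the $v$ in question, since the approximation of $f$ can be stopped before
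the sum exceeds $C$.
\item {\em Additivity} \cite{Gacs}. $K(y,z)\eqa K(z)+K(y\mid z^*)$.
\item $K(d)\lea2\log(d+1)$. In particular, $d-K(d)\to\infty$.
\end{itemize}

\subsection{Counting}

The first lemma collects two well-known estimates.

\begin{lemma}\label{l.count}
(a) The number of $y$ with $K(y,z)\le l$ is $\lem2^{l-K(z,l)}$. Likewise,
$|S^l|\lem2^{l-K(l)}$.

(b) If a fixed algorithm computes $l$ from $z$, and the integer $j$ satisfies
$1\le j\lem2^{l-K(z)}$, then $K(j,z)\lea l$.
\end{lemma}

\begin{IEEEproof}
(a) The function $(z,l)\mapsto2^{-l}|\{y:K(y,z)\le l\}|$ is lower
semicomputable, with sum $\sum_{y,z}2^{1-K(y,z)}\le2$. Apply the Coding
Theorem. For the second bound omit $z$.

(b) Write $z^*$, followed by $j$ in a field of $l-K(z)+O(1)$ bits. The width
of the field is computable from $z^*$.
\end{IEEEproof}

\subsection{Randomness Deficiency}

Define
\[
 \Delta_x(a,b)=a+b-K(x,a,b).
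\]
Changing $a$ or $b$ by $d$ changes $K(x,a,b)$ by at most $K(d)+O(1)$. Hence a
constant change in the arguments changes $\Delta_x$ by at most a constant, and
\begin{equation}\label{e.mono}
 \Delta_x(a,b)\lea\Delta_x(a',b')\qquad\text{if $a\le a'$ and $b\le b'$.}
\end{equation}

The next lemma serves two model classes at once. Let $\mathcal M$ be either the
class of nonempty finite sets, each viewed as a uniform distribution, or the
class of all probability distributions with finite support and rational
values. For $P\in\mathcal M$ put $\delta^*_P(x)=-\log P(x)-K(x\mid P^*)$, and
define
\[
 w_a(y)=\sum_{P\in\mathcal M,\ K(P)\le a}P(y).
\]

\begin{lemma}\label{l.def}
Let $P\in\mathcal M$ and $P(x)>0$.

(a) For all $y$ and $a$, we have $K(y,a)\lea a-\log w_a(y)$.

(b) If $K(P)\le a$ and $P(x)\ge2^{-b}$, then
$0\lea\delta^*_P(x)\lea\Delta_x(a,b)$.

(c) If $K(P)=a$ and $w_a(x)\le2^{-b}$, then
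$\Delta_x(a,b)\lea\delta^*_P(x)$.
\end{lemma}

\begin{IEEEproof}
(a) The function $2^{-a}w_a(y)$ of $(y,a)$ is lower semicomputable, with sum
$\sum_P2^{1-K(P)}\le2$.

(b) The first inequality is the Coding Theorem for $P$. Let $a'=K(P)$ and
$b'=\lceil-\log P(x)\rceil$. Both numbers are computable from $P^*$ and $x$,
so $K(x,a',b')\lea a'+K(x\mid P^*)$. This gives
$\delta^*_P(x)\lea\Delta_x(a',b')$, and (\ref{e.mono}) applies.

(c) Given $x,a,b$, assign weight $2^bQ(x)$ to each $Q\in\mathcal M$ with
$K(Q)\le a$. The weights are lower semicomputable and sum to at most $1$.
Hence $K(P\mid x,a,b)\lea-\log P(x)-b$. By additivity,
\[
 a+K(x\mid P^*)\eqa K(x,P)\lea K(x,a,b)-\log P(x)-b,
\]
which is the assertion.
\end{IEEEproof}

\section{Finite Set Models}\label{s.sets}

Until Section~\ref{s.prob}, models are finite sets. Thus $w_a(y)$ is the sum
of $1/|S|$ over all $S\ni y$ with $K(S)\le a$. Fix any algorithm that, given
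$l$, enumerates $S^l$ without repetitions. We regard $S^l$ as a list in this
order.

\subsection{Tagged Lists and Blocks}

\begin{definition}
The {\em tagged list} $L_{a,b}$ consists of the strings $y$ with
$K(y,a)\le a+b$, in the order in which the pairs $\langle y,a\rangle$ occur in
$S^{a+b}$. Cut it into consecutive groups of $2^b$ strings, and discard the
last group if it is incomplete. The remaining groups are the
{\em $(a,b)$-blocks}. We denote by $B_a(x)$ the $(a,b)$-block containing $x$
for the least $b$ for which there is one. If there is no such $b$, then
$B_a(x)$ is undefined.
\end{definition}

The purpose of the tag is as follows. To name a block of $S^l$ one must supply
its size as well as $l$ and its serial number, and the size can cost about
$\log l$ bits. A tagged list is shorter than $S^l$, and the bits saved on the
serial number pay for the size. On the other hand, a member of a model $S$ can
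carry the tag $K(S)$ at no cost, since its two-part code reveals this number.

\begin{lemma}\label{l.block}
Every $(a,b)$-block $T$ satisfies $K(T,a,b)\lea a$.
\end{lemma}

\begin{IEEEproof}
The triples $(T,a,b)$ in which $T$ is an $(a,b)$-block can be enumerated.
Summing over them, we find
\begin{equation}\label{e.kraft}
 \sum_{(T,a,b)}2^{-a}\le\sum_{a,b}2^{-a-b}|L_{a,b}|
 \le\sum_{y,a}2^{1-K(y,a)}\le2 .
\end{equation}
Apply the Coding Theorem.
\end{IEEEproof}

The next lemma keeps a string out of the discarded group.

\begin{lemma}\label{l.flush}
For every constant $e$, the following holds for all $d$ above a threshold that
depends only on $e$. If a finite set $Y$ satisfies
\[
 K(Y,a,b)\le a+e,\qquad K(y,a)\le a+b+e\quad\text{for all }y\in Y,
\]
then every element of $Y$ lies in an $(a+d,b)$-block.
\end{lemma}

\begin{IEEEproof}
Hidden constants in this proof depend on $e$ but not on $d$. For $y\in Y$ we
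have $K(y,a+d)\lea a+b+K(d)$. So $Y\subseteq L_{a+d,b}$ for large $d$.

Given $Y,a,b,d$, enumerate $L_{a+d,b}$ until all of $Y$ has appeared. Let $Z$
consist of the first $2^b$ strings that have not appeared by then. A member
$z$ of $Z$ is specified by $b$ further bits, so $K(z,a+d)\lea a+b+K(d)$. For
large $d$, therefore, all of $Z$ enters the list later. Each element of $Y$ is
thus followed by at least $2^b$ entries, and its group is complete.
\end{IEEEproof}

\subsection{Universality of Blocks}

Taking $Y=S$ in Lemma~\ref{l.flush} gives a block with the complexity and size
of a given model $S$. That block need not fit $x$ as well as $S$ does. To
control the deficiency too, we take the block size from $w_a(x)$ rather than
from $|S|$. The difficulty is that waiting for all sets of complexity at most
$a$ already uses up $a$ bits of description, leaving none for the block size.
We therefore wait only until the sets still missing have small total weight.

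\begin{lemma}\label{l.mix}
Suppose that $2^{-b-1}<w_a(x)\le2^{-b}$. Then there is a finite set $Y\ni x$
with $K(Y,a,b)\lea a$ and $K(y,a)\lea a+b$ for all $y\in Y$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal F$ be the family of sets $S$ with $K(S)\le a$ and $|S|\ge2^b$.
It includes every set that contributes to $w_a(x)$. Put
\[
 W=\sum_{S\in\mathcal F}\frac{2^{b+2}}{|S|},\qquad j=\lfloor W\rfloor .
\]
Then $W\ge2^{b+2}w_a(x)>2$.

A set $S\in\mathcal F$ with $\lfloor\log|S|\rfloor=b+i$ has $K(S,b+i)\lea a$.
By Lemma~\ref{l.count}(a), the number of such sets is
\[
 \lem2^{a-K(a,b+i)}\lem(i+1)^2\,2^{a-K(a,b)} .
\]
Each of them contributes at most $2^{2-i}$ to $W$. Summing over $i\ge0$ gives
$W\lem2^{a-K(a,b)}$. Hence $K(j,a,b)\lea a$, by Lemma~\ref{l.count}(b).

Given $j,a,b$, enumerate $\mathcal F$ until the partial sum of $W$ reaches
$j$. Let $w'(y)$ be the sum of $1/|S|$ over the sets $S\ni y$ found by then,
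and let
\[
 Y=\{y:w'(y)\ge2^{-b-2}\}.
\]
This finite set is computed from $j,a,b$, so $K(Y,a,b)\lea a$. The sets not
yet found contribute less than $1$ to $W$, and hence less than $2^{-b-2}$ to
$w_a(x)$. Therefore $x\in Y$. Finally, every $y\in Y$ has
$w_a(y)\ge2^{-b-2}$, and Lemma~\ref{l.def}(a) gives $K(y,a)\lea a+b$.
\end{IEEEproof}

\begin{theorem}\label{t.main}
There is a constant $c_0$ such that, for every string $x$ and every finite set
$S\ni x$, the block $T=B_{K(S)+c_0}(x)$ is defined and satisfies
\[
 K(T)\lea K(S),\qquad |T|\le|S|,\qquad\delta^*_T(x)\lea\delta^*_S(x).
\]
In particular, $\Lambda(T)\lea\Lambda(S)$.
\end{theorem}

\begin{IEEEproof}
Let $a=K(S)$. We apply Lemma~\ref{l.flush} in two cases, each with an absolute
constant $e$, and take for $c_0$ a value of $d$ that serves both. Once $T$ is
known to be defined, Lemma~\ref{l.block} gives $K(T)\le a+c_1$ for a constant
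$c_1$.

{\em Case 1: $w_a(x)>1$.} By Lemma~\ref{l.def}(a), $K(x,a)\lea a$. So
Lemma~\ref{l.flush} applies with $Y=\{x\}$ and $b=0$. It gives $T=\{x\}$, and
$\delta^*_T(x)\le0\lea\delta^*_S(x)$.

{\em Case 2: $w_a(x)\le1$.} Since $w_a(x)\ge1/|S|$, there is a $b\ge0$ with
$2^{-b-1}<w_a(x)\le2^{-b}$, and $2^b\le|S|$. By Lemmas~\ref{l.mix}
and~\ref{l.flush}, $x$ lies in an $(a+c_0,b)$-block. So $T$ is defined and
$|T|\le2^b\le|S|$. Apply Lemma~\ref{l.def}(b) to $T$ and Lemma~\ref{l.def}(c)
to $S$:
\begin{equation}\label{e.chain}
 \delta^*_T(x)\lea\Delta_x(a+c_1,b)\eqa\Delta_x(a,b)\lea\delta^*_S(x).
\end{equation}
This completes the proof.
\end{IEEEproof}

The block $T$ depends on $S$ only through $K(S)$. Among the models of $x$ of a
given complexity, it matches both the smallest one and the best-fitting one.

\subsection{Explicit Minimal Sufficient Statistic}

\begin{definition}
Let $a_\gamma(x)$ be the least $a$ for which $B_a(x)$ is defined and
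\begin{equation}\label{e.rule}
 a+\log|B_a(x)|\le K(x)+\gamma+c_0 .
\end{equation}
Put $M_\gamma(x)=B_{a_\gamma(x)}(x)$.
\end{definition}

The hypothesis of the next theorem holds for every $x$ as soon as $\gamma$
exceeds an absolute constant, because $\{x\}$ is then $\gamma$-sufficient.

\begin{theorem}\label{t.mss}
There is a constant $c$, independent of $x$ and $\gamma$, with the following
property. If $x$ has a $\gamma$-sufficient set, then $M=M_\gamma(x)$ is
defined, and

(i) $M$ is $(\gamma+c)$-sufficient for $x$;

(ii) $K(M)\le K(S)+c$ for every finite set $S$ that is $\gamma$-sufficient for
$x$;

(iii) $|K(M)-a_\gamma(x)|\le c$.
\end{theorem}

\begin{IEEEproof}
Let $S$ be $\gamma$-sufficient. By Theorem~\ref{t.main}, $a=K(S)+c_0$
satisfies (\ref{e.rule}). So $M$ is defined and $a_\gamma(x)\le K(S)+c_0$.
Lemma~\ref{l.block} gives $K(M)\lea a_\gamma(x)$. This proves (ii), and with
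(\ref{e.rule}) it proves (i).

For the other half of (iii), apply Theorem~\ref{t.main} to $M$ itself. With
$a'=K(M)+c_0$ we get $|B_{a'}(x)|\le|M|$. If $a'$ were less than
$a_\gamma(x)$, it would satisfy (\ref{e.rule}), contrary to minimality.
\end{IEEEproof}

The constant $c$ is of the same kind as the effect of changing the reference
machine. Indeed, such a change removes it. In the following statement the
blocks are still those defined from $U$.

\begin{corollary}\label{c.exact}
There is an optimal prefix machine $U'$, with complexity $K'$, for which the
following holds. Suppose that $x$ has a $\gamma$-sufficient set with respect to
$K'$, and let $a$ be least with $a+2+\log|B_a(x)|\le K'(x)+\gamma$. Then, with
respect to $K'$, the set $B_a(x)$ is $\gamma$-sufficient and has the least
complexity of all $\gamma$-sufficient sets for $x$.
\end{corollary}

\begin{IEEEproof}
An enumerable list of requested program lengths that obeys the Kraft
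inequality is realized by a prefix machine (the Kraft--Chaitin theorem
\cite{Chaitin}). By (\ref{e.kraft}), there is thus a prefix machine $V$ with
one program of length $a+1$ for each $(a,b)$-block, and no other programs. Put
$U'(1p)=V(p)$ and $U'(0^{c_0+2}p)=U(p)$. Then $K'(B_a(x))\le a+2$ whenever
$B_a(x)$ is defined.

Let $S$ be $\gamma$-sufficient for $x$ with respect to $K'$, and write
$K'(S)=a'+2$. Either $S$ is an $(a',b)$-block for some $b$, or $a'=K(S)+c_0$.
In both cases $|B_{a'}(x)|\le|S|$. So $a'$ satisfies the inequality in the
statement. The least solution $a$ therefore exists, $B_a(x)$ is
$\gamma$-sufficient, and $K'(B_a(x))\le a+2\le K'(S)$.
\end{IEEEproof}

\begin{remark}
Given $x$, $K(x)$, and an integer $\gamma$, one can enumerate the pairs $(a,b)$
such that $a+b\le K(x)+\gamma+c_0$ and $x$ lies in an $(a,b)$-block. Each has
$K(a,b,x)\lea K(x)+\gamma$, so by Lemma~\ref{l.count}(a) there are $O(2^\gamma)$
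of them. For fixed $\gamma$, the statistic $M_\gamma(x)$ is thus the final
guess of an algorithm that, on input $x^*$, makes a bounded number of guesses.
\end{remark}

\section{Kolmogorov Structure Function}\label{s.structure}

Define the structure function and the best-fit function by
\begin{align*}
 h_x(\alpha)&=\min\{\lceil\log|S|\rceil: x\in S,\ K(S)\le\alpha\},\\
 \beta^*_x(\alpha)&=\min\{\delta^*_S(x): x\in S,\ K(S)\le\alpha\},
\end{align*}
with $\min\emptyset=\infty$. Lemma IV.1 of \cite{GTV} gives
$\beta^*_x(\alpha)\lea\alpha+h_x(\alpha)-K(x)$, in length-conditional form.
The converse in \cite{VV} has logarithmic errors in both argument and value.

That converse fails at constant precision. By Lemma~\ref{l.def}(a) we have
$K(x,\alpha)\lea\alpha+h_x(\alpha)$. By Lemma~\ref{l.count}(a), the inequality
$\alpha+h_x(\alpha)-K(x)\le\gamma$ then holds for only $O(2^\gamma)$ values of
$\alpha$. Yet a typical element of $\{0,1\}^n$ has $\beta^*_x(\alpha)\eqa0$ for
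all $\alpha\ge K(n)+O(1)$. Two corrections give an identity: we replace $K(x)$
by the joint complexity of $x$ and the point on the graph of $h_x$, and we take
a running minimum.

\begin{theorem}\label{t.beta}
Let
\[
 D_x(\alpha)=\min_{a\le\alpha,\ h_x(a)<\infty}
 \bigl\{a+h_x(a)-K(x,a,h_x(a))\bigr\}.
\]
There is a constant $c_1$ such that, for all $x$ and $\alpha$,
\[
 D_x(\alpha+c_1)\lea\beta^*_x(\alpha)\lea D_x(\alpha).
\]
\end{theorem}

\begin{IEEEproof}
The expression in braces is $\Delta_x(a,h_x(a))$. The second inequality follows
by applying Lemma~\ref{l.def}(b) to a set that attains $h_x(a)$.

For the first, let $S$ attain $\beta^*_x(\alpha)$, put $a=K(S)\le\alpha$, and
take $c_1$ and $T$ from the proof of Theorem~\ref{t.main}. In Case 2 of that
proof, $T$ shows that $h_x(a+c_1)\le b$. By (\ref{e.mono}) and
(\ref{e.chain}),
\[
 D_x(\alpha+c_1)\le\Delta_x(a+c_1,h_x(a+c_1))
 \lea\Delta_x(a+c_1,b)\lea\delta^*_S(x).
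\]
In Case 1, the number $a'=K(\{x\})$ is at most $a+c_1$, and $h_x(a')=0$. Hence
$D_x(\alpha+c_1)\le a'-K(x,a',0)\lea0\lea\delta^*_S(x)$.
\end{IEEEproof}

\section{Sharp Bound for Untagged Lists}\label{s.runs}

A {\em run} of a list is a nonempty set of consecutive entries. The set
$S^k_{m_x}$ of \cite{GTV}, the standard descriptions of \cite{VV,VS}, and the
blocks of \cite{Vovk} are all runs of lists $S^l$. We determine how well such
runs can replace a given model.

\subsection{Upper Bound}

Number the entries of a list from $0$. An {\em aligned run of order $u$}
consists of the entries at positions $j2^u,\dots,(j+1)2^u-1$ for some $j$, all
of which must exist.

\begin{lemma}\label{l.upper}
Let $x\in S$ and $k=\lceil\Lambda(S)\rceil\ge4$. There is a run $A\ni x$ of a
list $S^l$ with $l\eqa k$ such that $|A|\ge|S|$ and
\[
 K(A)-K(S)\le\Lambda(A)-\Lambda(S)\lea\log k-\log\log k .
\]
\end{lemma}

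\begin{IEEEproof}
Let $b=\lceil\log|S|\rceil$ and $l=k+d$. For large $d$ we have
$S\subseteq S^l$. The first $2^b$ strings that are still unlisted when all of
$S$ has appeared have complexity $\lea k+K(d)$. Fix a constant $d$ so large
that they belong to $S^l$. Then $x$ lies in an aligned run of order $b$. Let
$u\ge b$ be the largest order of an aligned run containing $x$. All smaller
orders occur too. Put $q=\lceil\frac12\log k\rceil$.

If $u\ge b+q$, choose a multiple $v$ of $q$ in $[b,b+q]$, and let $A$ be the
aligned run of order $v$ containing $x$. Describe it by $l^*$, then $v/q$ in
$\log(l/q)+O(1)$ bits, then its serial number in $l-K(l)-v+O(1)$ bits. This
gives $\Lambda(A)\lea k+\log k-\log\log k$.

If $u<b+q$, let $A$ be the aligned run of order $u$ containing $x$. By
maximality, $A$ fills the first half of an aligned range of $2^{u+1}$
positions, and the list ends inside that range. The range therefore contains
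the position of the last listed element of $S$, which is computable from
$S^*$. So $K(A\mid S^*)\lea K(u-b)$, and
$\Lambda(A)\lea k+q+2\log q\lea k+\log k-\log\log k$.

In both cases $|A|\ge2^b\ge|S|$, which gives the first inequality.
\end{IEEEproof}

\begin{remark}
The second case also gives a tagged counterpart of the fact that standard
descriptions are simple given $S$. Apply Lemma~\ref{l.flush} with $Y=S$,
$a=K(S)$, and $b=\lceil\log|S|\rceil$. Let $A$ be the largest aligned run of
$L_{a+d,b}$ containing $x$, and let $b+t$ be its order. As above,
$K(A\mid S^*)\lea K(t)$. The list has $\lem2^{a+b-K(a,b)}$ entries, so naming
$A$ by $(a,b)$, $t$, and its serial number gives $K(A)\lea K(S)-t+K(t)$. The
errors depend only on the gain $t$.
\end{remark}

\subsection{Lower Bound}

The following theorem holds for every reference machine and every enumeration
algorithm. Some bound on $l$ is needed in it, since an algorithm could arrange
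for each finite set to open some list $S^l$ with very large $l$.

\begin{theorem}\label{t.lower}
There is a constant $\eps>0$ such that, for every sufficiently large power of
two $k$, there are a string $x$ and a set $S\ni x$ with
$\Lambda(S)\eqa K(x)\eqa k$ and the following property. Let $d\ge0$ satisfy
\begin{equation}\label{e.adm}
 \eps k2^{-d}\ge4\log k .
\end{equation}
If $A\ni x$ is a run of a list $S^l$ with $l\le k^2$, and $\Lambda(A)\le k+d$,
then
\[
 K(A)\ge K(S)+\tfrac12\eps k2^{-d}.
\]
\end{theorem}

\begin{IEEEproof}
We generate strings in batches of many different sizes, and select a $1/k$
fraction of each batch as a candidate for $S$. The candidate is so scattered
that a few runs can cover it only by covering a constant fraction of the whole
batch. A counting argument shows that this cannot happen for all batch sizes.

{\em Parameters.}
Put $m=k-K(k)$. A {\em level} is an integer $b$ with $3k/4\le b\le m$. For
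large $k$ the number of levels is between $k/8$ and $k$. By
Lemma~\ref{l.count}(a), $|S^{k-g}|\lem(g+1)^22^{m-g}$. Fix a constant $g\ge1$
such that $|S^{k-g}|\le2^{m-2}$.

A {\em threat} is a pair $(A,d)$ in which $d$ satisfies (\ref{e.adm}) and $A$
is a nonempty finite set with $\Lambda(A)\le k+d$. It {\em applies} to level
$b$ if $b\le\log|A|+\eps k2^{-d}$. We shall have $\eps\le1/8$, so
$d\le\log k$.

If $(A,d)$ is a threat and $y\in A$, then $K(A,y)\lea k+d$. For fixed $d$, the
sum of $|A|$ over all threats is therefore $\lem2^{k+d-K(k+d)}$. As $k$ is a
power of two and $d<k$, the number $k+d$ determines $k$ and $d$. Hence
$K(k+d)\gea K(k)+K(d\mid k^*)$, and
\begin{equation}\label{e.threats}
 \sum_{\text{threats }(A,d)}2^{-d}|A|\le C2^m
\end{equation}
with $C$ independent of $\eps$. Fix a power of two $\eps\le1/8$ with
$\eps<2^{-10}/C$. The threats can be enumerated given $k$. A threat that
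applies to some level has
\[
 K(A)\le k+\log k-3k/4+\eps k\le k/2 ,
\]
so at most $2^{k/2}$ sets occur in such threats.

{\em Construction.}
The algorithm receives $k^*$ and a positive integer $r$. Whenever it waits, it
advances the enumerations of the threats and of all lists $S^l$ with
$l\le k^2$. For $i=1,\dots,2^m$ it does the following. It chooses as $y_i$ the
first string that differs from $y_1,\dots,y_{i-1}$ and lies in no threat found
so far. It waits until $y_i$ has appeared in every $S^l$ with
$k+r\le l\le k^2$. Then, for each level $b$ such that $2^b$ divides $i$, it
processes the {\em batch} $Q=\{y_{i-2^b+1},\dots,y_i\}$ as follows.
\begin{enumerate}
\item Let $Q'$ be the set of elements of $Q$ that have not yet appeared in any
$S^l$ with $l\le k-g$. If $|Q'|\le|Q|/2$, declare the batch {\em lost} and end
its processing.
\item Select a set $S\subseteq Q'$ of size $2^b/k$ with this property: if at
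most $2^{k/2}$ runs of the lists, as enumerated so far, together contain at
least half of $S$, then they contain more than $|Q'|/16$ elements of $Q'$.
\item Wait until every element of $S$ has moved or is caught. An element has
{\em moved} if it has appeared in a list in which it was absent at step 2. It
is {\em caught} if it lies in a set that has been found both to be a run of one
of the lists and to occur in a threat applying to level $b$.
\item If at least half of $S$ has moved, return to step 1. Otherwise declare
the batch {\em covered} and end its processing.
\end{enumerate}
Each $y_i$ that is chosen is specified by $k^*$, $r$, and $m$ further bits. So
$K(y_i)\lea k+K(r)$, with a constant independent of $r$. Fix a constant $r$ so
large that $K(y_i)\le k+r$. Then the wait that follows the choice of $y_i$
always ends.

{\em Step 2 is possible.}
The intersections of runs with $Q'$ form at most $(k^2+1)|Q'|^2+1\le2^{3k}$
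different sets. There are thus at most $2^{3k2^{k/2}}$ unions of at most
$2^{k/2}$ of them. Let $s=2^b/k$. If a union has at most $|Q'|/16$ elements,
then it contains at least half of a random $s$-element subset of $Q'$ with
probability at most $2^s16^{-s/2}=2^{-s}$. Since
$s\ge2^{3k/4}/k>3k2^{k/2}$, a suitable $S$ exists. Exhaustive search finds
one.

{\em Every selected set has $\Lambda(S)\lea k$.}
When an element moves, it enters a new list with $l<k+r$. After entering one
with $l\le k-g$ it is never selected again. So each string moves, as a member
of a selected set, in at most $r+g$ executions of step 3. The selected sets
that lead to a return in step 4 therefore have total size at most $2(r+g)2^m$.
In particular, there are finitely many returns. Each batch has at most one
other selected set, and these sets have total size at most $2^m/k$ per level.
Altogether $\sum|S|\lem2^m$. The Coding Theorem gives
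$K(S\mid k^*)\lea m-\log|S|$, and so $\Lambda(S)\lea k$.

{\em The algorithm does not finish.}
Consider a covered batch $Q$ at level $b$, and its last selected set $S$. More
than half of $S$ is caught and has not moved. For each catching set $A$, choose
a list of which it was found to be a run. The unmoved elements of $S\cap A$
were already in that list at step 2, and the part of $A$ listed at that time
was a run or empty. By the choice of $S$, the catching sets contain more than
$|Q'|/16>|Q|/32$ elements of $Q$. Charge each such element, at level $b$, to a
threat that contains it, applies to $b$, and was found by the end of the
processing of $Q$.

Suppose that the algorithm finishes. At each level the batches partition
$\{y_1,\dots,y_{2^m}\}$, and the lost ones have total size at most
$2|S^{k-g}|\le2^{m-1}$. So there are at least $2^{m-6}$ charges at each level,
and at least $k2^{m-9}$ in all.

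On the other hand, a threat $(A,d)$ is charged for at most one batch per level,
because all strings chosen after its discovery avoid $A$. Its total charge is
at most
\[
 \sum_{b\le\log|A|+\eps k2^{-d}}\min\{2^b,|A|\}
 \le(3+\eps k2^{-d})|A|\le2\eps k2^{-d}|A| .
\]
By (\ref{e.threats}) there are at most $2\eps kC2^m<k2^{m-9}$ charges. This is
a contradiction.

{\em Choice of $x$.}
The algorithm must therefore wait forever in step 3, with some set $S$ at some
level $b$. Some $x\in S$ never moves and is never caught. Since $x\in Q'$ and
$x$ never moves, we have $k-g<K(x)\lea\Lambda(S)\lea k$.

Let $A$ and $d$ be as in the theorem. Then $(A,d)$ is a threat. It does not
apply to level $b$, for otherwise $x$ would be caught. Hence
\[
 K(A)\gea K(x)-\log|A|\gea k-b+\eps k2^{-d},
\]
whereas $K(S)\lea k-b+\log k$. By (\ref{e.adm}), the difference $K(A)-K(S)$ is
at least $\frac12\eps k2^{-d}$ for large $k$.
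\end{IEEEproof}

\begin{corollary}
Let $x$ and $S$ be as in Theorem~\ref{t.lower}, and let $A\ni x$ be a run of a
list $S^l$ with $l\le k^2$.

(i) We have $\max\{K(A)-K(S),\ \Lambda(A)-\Lambda(S)\}\gea\log k-\log\log k$.
Thus Lemma~\ref{l.upper} is sharp up to an additive constant.

(ii) For every fixed $\gamma$ and large $k$, if $A$ is $\gamma$-sufficient for
$x$ then $K(A)\ge K(S)+\Omega(k)$.
\end{corollary}

\begin{IEEEproof}
For (i), take the largest $d$ that satisfies (\ref{e.adm}), so that
$d\eqa\log k-\log\log k$. Either $\Lambda(A)>k+d$ or $K(A)\ge K(S)+2\log k$.
For (ii), take a constant $d$ with $K(x)+\gamma\le k+d$.
\end{IEEEproof}

For these same strings and a large enough constant $\gamma$,
Theorem~\ref{t.mss} gives a sufficient statistic $M_\gamma(x)$ of complexity
$\lea K(S)$.

\section{Probabilistic Models}\label{s.prob}

Now let $\mathcal M$ be the class of distributions with finite support and
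rational values, and define $w_a$ accordingly. The usual passage from a
distribution to one of its level sets costs a logarithmic term, so we modify
the construction instead.

For a given $a$, enumerate the pairs $(y,b)$ with $y\in L_{a,b}$ by dovetailing
the lists $L_{a,0},L_{a,1},\dots$. Give the pair $(y,b)$ weight $2^{-b}$. Cut
this sequence into segments, closing a segment as soon as its weight reaches
$1$. A closed segment has weight less than $2$. It defines a distribution, in
which the probability of $y$ is the share of the weight carried by the pairs
$(y,\cdot)$. Call these the {\em $a$-distributions}.

If $n_a$ is the number of closed segments, then $\sum_a2^{-a}n_a\le2$, as in
(\ref{e.kraft}). So there are finitely many $a$-distributions, each of
complexity $\lea a$. Let $Q_{a,x}$ be the first of them that gives $x$ the
largest probability.

\begin{theorem}\label{t.prob}
There is a constant $c_2$ such that, for every $x$ and every $P\in\mathcal M$
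with $P(x)>0$, the distribution $Q=Q_{K(P)+c_2,\,x}$ is defined and satisfies
\[
 K(Q)\lea K(P),\qquad Q(x)\ge P(x)/2,\qquad\delta^*_Q(x)\lea\delta^*_P(x).
\]
\end{theorem}

\begin{IEEEproof}
Let $a=K(P)$, and let $j$ be the number of members of $\mathcal M$ of
complexity at most $a$. By Lemma~\ref{l.count}, $K(j,a)\lea a$. From $j$ and
$a$ we can compute the whole finite table of $w_a$. For $y$ with $w_a(y)>0$,
put
\[
 b(y)=\max\{0,\lfloor-\log w_a(y)\rfloor\}.
\]
By Lemma~\ref{l.def}(a), $K(y,a+d)\lea a+b(y)+K(d)$, with a constant
independent of $d$. For large $d$, all the pairs $(y,b(y))$ therefore occur in
the sequence for $a+d$.

Wait until they have all appeared, and let $z$ be the first string for which
$(z,0)$ has not. Then $K(z,a+d)\lea a+K(d)$. For a large constant $d=c_2$ we
have $z\in L_{a+d,0}$, so $(z,0)$ appears later. It has weight $1$ and closes
the segment then open. Thus $(x,b(x))$ lies in a closed segment, and
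\[
 Q(x)\ge2^{-b(x)-1}\ge\tfrac12\min\{1,w_a(x)\}\ge P(x)/2 .
\]
Also $K(Q)\lea a$. If $w_a(x)>1$, then $Q(x)\ge1/2$ and
$\delta^*_Q(x)\le1\lea\delta^*_P(x)$. Otherwise $w_a(x)\le2^{-b(x)}$, and parts
(b) and (c) of Lemma~\ref{l.def} give
$\delta^*_Q(x)\lea\Delta_x(a,b(x))\lea\delta^*_P(x)$.
\end{IEEEproof}

Call $P$ $\gamma$-sufficient for $x$ if $K(P)-\log P(x)\le K(x)+\gamma$.

\begin{corollary}
Suppose that some $P\in\mathcal M$ is $\gamma$-sufficient for $x$, and let $a$
be least with $a-\log Q_{a,x}(x)\le K(x)+\gamma+c_2+1$. Then $Q_{a,x}$ is
$(\gamma+O(1))$-sufficient for $x$, and $K(Q_{a,x})\lea K(P)$ for every such
$P$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{t.prob}, the number $K(P)+c_2$ satisfies the inequality
defining $a$. Both claims follow from $K(Q_{a,x})\lea a\le K(P)+c_2$.
\end{IEEEproof}

\section{Conclusion}

An explicit minimal sufficient statistic for every string can be read off,
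with constant precision, from any effective enumeration of the strings of
bounded complexity. One has to sort the entries by their tags before cutting
them into blocks. The same blocks are optimal at every complexity level, in fit
as well as in code length. Without the sorting, the worst-case loss is
$\log k-\log\log k\pm O(1)$.

Two limitations remain. Our results on fit concern the deficiency with $S^*$ in
the condition, which is the one that defines typicality in \cite{GTV}. We make
no claim of constant precision for the variant with only $S$ in the condition.
Also, Section~\ref{s.prob} relies on enumerating all models of bounded
complexity as finite tables. We do not know of a comparable concrete family for
computable distributions with infinite support.

\end{document}
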